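\documentclass{IEEEtran}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\begin{document}
\title{Limits of Minimal Probing for Estimation of Non-stationary Service Curves in FCFS Tandems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimal probing estimates the non-stationary service curve of a network path and certifies the estimate by the backlog at the end of the probe. The method was derived for min-plus linear systems, whereas a path that shares first-come first-served (fcfs) queues with cross-traffic is in general non-linear. This paper determines how far the method extends to such paths. We consider lossless tandems of time-variant links with slotted time, unit packets, a fixed rule for simultaneous arrivals, and cross-traffic that does not react to the probe. The answer depends on the number of cuts that make the routes of the cross-traffic nested. If no cut is needed, the estimate obtained from a probe and its backlog remains valid, also for random service. In every other topology it can fail. For deterministic networks of a fixed topology, deciding the validity of a curve that promises at most $t$ packets in $t$ slots takes one probe if no cut is needed, $t^{\Theta(1)}$ probes if one cut is needed, and $2^{\Theta(t)}$ probes otherwise. The lower bounds hold for all adaptive, randomized methods, and the exponential bound applies already to five links. Finally, given a link that sleeps for at least $2\log_2 V+10$ slots and then serves $V \ge 3$ packets at a constant rate, we construct a tandem of $O(\log V)$ links that minimal probing identifies as this link with zero backlog, although certain arrivals that are promised $V$ departures obtain at most two.
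\end{abstract}

\section{Introduction}
\label{sec:introduction}
A short flow over a cellular link may end before the link has recovered from its last sleep period. To describe such transient phases, Becker and Fidler~\cite{becker:itc,becker:sleep} introduced non-stationary service curves and a method, called minimal probing, that estimates them from end-to-end measurements. The method first sends a burst and shapes a second probe after the response. The second probe, lowered by the backlog that it leaves behind, is the estimate. This curve is a guarantee for all arrivals, including those that have never been sent, and the backlog measures its accuracy.

The step from one probe to all arrivals is proven in~\cite{becker:sleep} for min-plus linear systems. However, a single first-come first-served (fcfs) link with cross-traffic is already non-linear~\cite{liebeherr:availbw}. Becker and Fidler note that a burst can displace the cross-traffic at such a link, so that the first phase overestimates the service. Two questions remain: whether the result of the second phase is still a guarantee, and, if it is not, whether more probes can restore the guarantee.

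Tandems of fcfs links are well studied when their parameters are known. The least upper delay bound method~\cite{lenzini:ludb} applies to nested tandems, where any two routes of cross-traffic are disjoint or one contains the other. Other tandems are first cut into nested parts~\cite{bisti:numerical,scheffler:ludb}. The cuts are a device of that particular analysis, and exact delays can be computed without them~\cite{bouillard:fifo}.

In this work, we show that the number of cuts determines what any method can certify from end-to-end probes. Our model has slotted time, unit packets, unlimited buffers, and time-variant capacities and cross-traffic that do not react to the probe. In nested tandems, the estimate of minimal probing is valid despite the non-linearity. In every other topology, sending packets earlier can reduce the departures, so that a probe no longer vouches for other arrivals. For deterministic networks of a fixed topology and curves that promise at most $t$ packets in $t$ slots, we obtain a complete classification: verifying a curve takes one probe, polynomially many probes, or exponentially many probes if the topology needs zero, one, or at least two cuts, respectively. In the last case, trying all arrival patterns is optimal up to the constant in the exponent.

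Secondly, we show that the error is not confined to a few packets. We construct tandems with logarithmically many links that answer all but a rare set of probes exactly like the deterministic sleep scheduler of~\cite{becker:sleep}, provided the sleep period is at least logarithmic in the service volume. Minimal probing reports a perfect estimate, yet certain arrivals receive almost none of the promised service. For a unit-rate link that sleeps for $T$ slots and then works for $T$ slots, an estimator that is safe on this topology needs $\exp(\Theta(v\log(T/v)))$ probes to certify $v$ packets, where $3 \le v \le T/4$. These results are consistent with~\cite{becker:sleep}, which assumes linearity. They delimit how far the assumption can be relaxed.

Sec.~\ref{sec:model} defines the model and states the classification. Sec.~\ref{sec:validity} treats topologies that need at most one cut, and Sec.~\ref{sec:exponential} proves the exponential lower bound for all others. Sec.~\ref{sec:sleep} applies the construction to sleep scheduling, and Sec.~\ref{sec:conclusion} concludes. Further earlier work is credited where it is used.

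\section{FCFS Tandems and Probing}
\label{sec:model}
We define networks and their cut number (Sec.~\ref{sec:networks}), formulate the verification of a service curve (Sec.~\ref{sec:tests}), and collect tools for the proofs (Sec.~\ref{sec:tools}).

\subsection{Network Model}
\label{sec:networks}
Time consists of slots $1,\dots,t$ that follow a regeneration point at time $0$. A tandem has links $1,\dots,n$ with unlimited buffers that are initially empty. In each slot, a link transmits unit packets from the head of its queue, up to its capacity for that slot, which is a non-negative integer. Transmitted packets reach the next link in the same slot. A link with cumulative capacity $C$ and cumulative arrivals $Y$ has therefore transmitted
\begin{equation}
\min_{0 \le \tau \le s} \{ Y(\tau) + C(s) - C(\tau) \}
\label{eq:link}
\end{equation}
packets by the end of slot $s$~\cite{chang:guarantees}.

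The through flow traverses all links. Its cumulative arrivals $A$ are integer-valued and non-decreasing, with $A(0)=0$. We write $A(\tau,t)=A(t)-A(\tau)$ and denote its departures by $D_A$. A cross flow $f$ has a route $[\alpha_f,\beta_f]$, i.e., it joins at link $\alpha_f$ and leaves after link $\beta_f$. There is at most one cross flow per route. Within a slot, a link first enqueues the packets from the previous link in their given order, or the through arrivals in case of link $1$. It then enqueues the flows that join, longer routes first.

A \emph{topology} consists of $n$ and the set of routes. A \emph{network} additionally specifies the capacities and the cross arrivals, neither of which depends on $A$. Unless stated otherwise, networks are deterministic, so that every probe meets the same capacities and cross arrivals.

A pair of flows $(x,z)$ is a \emph{crossing} if
\begin{equation*}
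\alpha_x < \alpha_z \le \beta_x < \beta_z .
\end{equation*}
A topology without crossings is \emph{nested}~\cite{lenzini:ludb}. A cut at position $i$ separates links $i$ and $i+1$ and splits each route that contains both. The \emph{cut number} $\chi$ is the least number of cuts that make all parts nested.

Cuts do not create crossings, and a crossing $(x,z)$ survives if and only if links $\alpha_z-1$ and $\beta_x+1$ remain in the same part. Hence, $\chi$ is the least number of positions that meet all of the intervals $[\alpha_z-1,\beta_x]$. Intervals that intersect pairwise have a common point. It follows that $\chi \ge 2$ if and only if there are crossings $(x,z)$ and $(y,w)$, possibly with $y=z$, such that
\begin{equation}
\beta_x + 1 \le \alpha_w - 1 .
\label{eq:separated}
\end{equation}
For example, three links with routes $[1,2]$ and $[2,3]$ have $\chi=1$, and five links with routes $[1,2]$, $[2,4]$, and $[4,5]$ have $\chi=2$.

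\subsection{Verification of Service Curves}
\label{sec:tests}
As in~\cite{becker:sleep}, the time $t$ is fixed. A curve $\cS(\tau,t)$ is \emph{valid} for a network if
\begin{equation}
D_A(t) \ge A \otimes \cS(t) := \min_{0 \le \tau \le t} \{ A(\tau) + \cS(\tau,t) \}
\label{eq:valid}
\end{equation}
for all $A$. A non-stationary service curve is required to satisfy Eq.~\eqref{eq:valid} with probability $1-\varepsilon$. For deterministic networks and any $\varepsilon<1$, the two notions coincide. Given a probe $P$ and the $(1-\varepsilon)$-quantile $B^{\varepsilon}(t)$ of its backlog $B(t)=P(t)-D_P(t)$, the estimate of~\cite{becker:sleep} is
\begin{equation}
\cS^{\varepsilon}(\tau,t) = P(\tau,t) - B^{\varepsilon}(t) .
\label{eq:estimate}
\end{equation}
In the deterministic case, minimal probing uses the burst response as $P$.

To separate the cost of certifying a curve from the cost of finding it, we suppose that the curve is given. A \emph{candidate} is an integer-valued curve that is non-increasing in $\tau$ and has $\cS(t,t)=0$. Its \emph{volume} is $\cS(0,t)$. A \emph{test} knows the topology and the candidate. It sends one probe per regeneration cycle and observes the departures in all slots. The probes may be adaptive, randomized, and arbitrarily large. For every network of the topology, the test must decide correctly with probability at least $2/3$ whether the candidate is valid. Let $N(t)$ be the least worst-case number of probes of a test for candidates of volume at most $t$.

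\begin{thm}[Classification]
\label{thm:main}
For deterministic networks of a fixed topology with cut number $\chi$ and $t \ge 12$, the following holds.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item If $\chi=0$, then $N(t)=1$.
\item If $\chi=1$, then $(t-4)/6 \le N(t) \le t^{c}$, where $c$ depends only on the topology.
\item If $\chi \ge 2$, then $\frac13\, 2^{\lfloor (t-2)/10 \rfloor} \le N(t) \le 4^t$.
\end{enumerate}
The upper bounds are achieved by deterministic, non-adaptive tests.
\end{thm}
The three parts are proven in Secs.~\ref{sec:nested}, \ref{sec:onecut}, and~\ref{sec:twocuts}.

\subsection{Tools}
\label{sec:tools}
In an fcfs tandem, a through packet is not affected by later through packets. The proof is in the appendix.
\begin{lem}[Truncation]
\label{lem:truncation}
For every integer $U \ge 0$, the arrivals $\min\{A,U\}$ have departures $\min\{D_A,U\}$.
\end{lem}
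For a candidate of volume $V$, replacing $A$ by $\min\{A,U\}$ with $U \ge V$ does not change $A \otimes \cS(t)$. An invalid candidate is thus violated by arrivals with $A(t) \le V$. Sending all of these is the \emph{exhaustive test}, which uses
\begin{equation}
\binom{t+V}{V}
\label{eq:exhaustive}
\end{equation}
probes. For $V \le t$, this is at most $4^t$.

Our lower bounds compare a reference network $\cN_0$ with a finite family of networks $\cN_K$ by a standard averaging argument. A probe \emph{exposes} $\cN_K$ if its departures in $\cN_K$ and in $\cN_0$ differ in some slot.
\begin{lem}[Hidden Networks]
\label{lem:hidden}
Suppose that every probe exposes at most a fraction $\phi$ of the family. If a method uses at most $N$ probes and its output on $\cN_0$ has a certain property with probability $\pi$, then its output on some $\cN_K$ has this property with probability at least $\pi-N\phi$.
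\end{lem}
\begin{proof}
Fix the random choices of the method. The probes that it sends to $\cN_0$ expose at most a fraction $N\phi$ of the family. On all other members, it sends the same probes and produces the same output. Average over the random choices and the family.
\end{proof}
In particular, a test needs $N \ge 1/(3\phi)$ probes if the candidate is valid for $\cN_0$ and invalid for every $\cN_K$. The argument also covers probes that react to earlier departures of the same cycle. If the arrivals that such a probe generates in $\cN_0$ do not expose $\cN_K$, then, by induction over the slots, it generates the same arrivals in $\cN_K$.

We use the following conventions for the lower bounds. Each construction comes with a number $U$, at least the volume of the curve under study, such that no more than $U$ through packets can depart. By Lem.~\ref{lem:truncation}, we may then assume $A(t) \le U$. A link \emph{sleeps} in a slot if its capacity is zero. It is \emph{open} if its capacity is $U$ plus the total amount of cross-traffic, so that it empties its queue. Links are open and cross flows send nothing unless specified otherwise. A construction extends to a longer horizon by letting all links sleep in the added slots and continuing the candidate by zero.

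\section{Validity of Minimal Probing}
\label{sec:validity}
Service curve estimation has been applied to fcfs systems on the grounds that they behave linearly at low load~\cite{liebeherr:availbw}. We show that Eq.~\eqref{eq:estimate} holds in nested tandems at any load (Sec.~\ref{sec:nested}), that it can fail in every other topology (Sec.~\ref{sec:anomaly}), and that polynomially many probes suffice if one cut is needed (Sec.~\ref{sec:onecut}).

\subsection{Nested Tandems}
\label{sec:nested}
A \emph{block} consists of consecutive links and a nested set of routes that lie within these links. A stream that traverses the block keeps its order. Its cumulative departures $F_W$ depend only on its cumulative arrivals $W$, and not on the flows that make up the stream. The block without links is the identity.

\begin{lem}[Blocks]
\label{lem:block}
Consider a block with $r$ routes, an input $W$, and a time $s$. There is a set $I \subseteq \{0,\dots,t\}$ with $|I| \le 2^r$ such that for all inputs $W'$ and all $c \ge 0$
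\begin{equation*}
W' \le W + c \text{ on } I \quad \Longrightarrow \quad F_{W'}(s) \le F_W(s) + c .
\end{equation*}
\end{lem}
The proof, given in the appendix, follows the decomposition of nested tandems in~\cite{lenzini:ludb}. In place of the residual service curves of fcfs~\cite{leboudec:netcalc}, it uses an exact formula for the share of a flow. The lemma implies that blocks are monotone, a property related to the monotone-separable framework of~\cite{baccelli:saturation}. The bound on $|I|$ is needed in Sec.~\ref{sec:onecut}.

\begin{thm}[Nested Tandems]
\label{thm:nested}
Let $\chi=0$, and let the capacities and cross arrivals be random with any joint distribution. For every probe $P$, the estimate in Eq.~\eqref{eq:estimate} satisfies
\begin{equation*}
\mathsf{P}\bigl[ D_A(t) \ge A \otimes \cS^{\varepsilon}(t) \text{ for all } A \bigr] \ge 1-\varepsilon .
\end{equation*}
In a deterministic network, a candidate $\cS$ is valid if and only if the probe $P(\tau)=\cS(0,t)-\cS(\tau,t)$ has $B(t)=0$.
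\end{thm}
\begin{proof}
Fix a sample path of the network and arrivals $A$. Let $c=\max_{0 \le \tau \le t}\{P(\tau)-A(\tau)\} \ge 0$. The tandem is a block and $P \le A+c$, so that Lem.~\ref{lem:block} gives
\begin{equation*}
D_A(t) \ge D_P(t) - c = \min_{0 \le \tau \le t} \{A(\tau)+P(\tau,t)\} - B(t) .
\end{equation*}
The first claim follows since $B(t) \le B^{\varepsilon}(t)$ with probability at least $1-\varepsilon$. The probe in the second claim has $P(\tau,t)=\cS(\tau,t)$, so that $B(t)=0$ implies validity. Conversely, validity implies $D_P(t) \ge P \otimes \cS(t) = P(t)$.
\end{proof}
This proves Thm.~\ref{thm:main} i), as a test without probes cannot tell an open network from a sleeping one. The probe has the form of the minimal probe of~\cite[Lem.~3]{becker:sleep}. Thm.~\ref{thm:nested} concerns the validity of the estimate and makes no claim about its accuracy.

\subsection{A Timing Anomaly}
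\label{sec:anomaly}
Let $(x,z)$ be any crossing, and define the links
\begin{equation}
\ell_1=\alpha_z-1, \qquad \ell_2=\alpha_z, \qquad \ell_3 \in [\beta_x+1,\beta_z].
\label{eq:links}
\end{equation}
Of these three, $x$ traverses $\ell_1$ and $\ell_2$, and $z$ traverses $\ell_2$ and $\ell_3$. Let $t=3$, and let $x$ and $z$ each send $R$ packets in slot $2$. Tab.~\ref{tab:anomaly} specifies the capacities, a probe $P$, and arrivals $A \ge P$. All other links are open.

\begin{table}
\centering
\caption{Packets per slot in the timing anomaly}
\label{tab:anomaly}
\begin{tabular}{lccc}
\hline
slot & 1 & 2 & 3 \\
\hline
capacity of $\ell_1$ & $R$ & $R$ & $2R$ \\
capacity of $\ell_2$ & $0$ & $2R$ & $2R$ \\
capacity of $\ell_3$ & $0$ & $2R$ & $R$ \\
\hline
probe $P$ & $0$ & $R$ & $R$ \\
departures of $P$ & $0$ & $R$ & $R$ \\
\hline
arrivals $A$ & $R$ & $0$ & $R$ \\
departures of $A$ & $0$ & $R$ & $0$ \\
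\hline
\end{tabular}
\end{table}

Under $P$, the first batch keeps $x$ waiting at $\ell_1$ in slot $2$. Therefore $z$ passes $\ell_2$ and $\ell_3$ in this slot, and the second batch finds $\ell_3$ free. The backlog is zero, and Eq.~\eqref{eq:estimate} promises $2R$ departures for $A$. Under $A$, however, the first batch has already left $\ell_1$ when $x$ arrives. Now $x$ reaches $\ell_2$ ahead of $z$ and pushes $z$ into slot $3$, where $z$ takes the entire capacity of $\ell_3$. Only $R$ packets depart. The effect resembles the timing anomalies of list scheduling~\cite{graham:anomalies}.

Together with Thm.~\ref{thm:nested}, the example shows that Eq.~\eqref{eq:estimate} is a service curve for all networks of a topology and all probes if and only if the topology is nested.

\subsection{Topologies with One Cut}
\label{sec:onecut}
If one cut suffices, every violation can be reproduced by a bounded number of bursts. Their sizes and times may still have to be searched for. Both statements are proven in the appendix.

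\begin{lem}[Few Bursts]
\label{lem:bursts}
For every topology with $\chi=1$ there is a constant $\kappa$ with the following property. For every network and all arrivals $A$, there are arrivals $A' \ge A$ with $A'(t)=A(t)$ that use at most $\kappa$ slots and satisfy $D_{A'}(t) \le D_A(t)$.
\end{lem}

\begin{lem}[One Crossing]
\label{lem:linear}
If $\chi \ge 1$ and $t \ge 5$, then $N(t) \ge (t-4)/6$.
\end{lem}

If $A$ violates a candidate, then so does $A'$, because $A' \otimes \cS \ge A \otimes \cS$. A candidate of volume $V$ can therefore be tested by sending all arrivals that have at most $V$ packets in at most $\kappa$ slots. There are no more than $(t(V+1))^{\kappa}$ of them. This proves Thm.~\ref{thm:main} ii).

\section{An Exponential Lower Bound}
\label{sec:exponential}
In~\cite{liebeherr:availbw}, the estimation of a lower service curve of a non-linear system is phrased as a maximin problem and described as hard. The identifiability of parameters of queueing models from probes is studied in~\cite{baccelli:inverse}. We are not aware of an earlier lower bound on the number of probes that certify a service curve of an fcfs tandem.

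We use the idea of a combination lock from the testing of finite automata~\cite{moore:gedanken}, i.e., a system that misbehaves only after a secret input. The difficulty is to build a lock from work-conserving queues whose departures do not reveal parts of the secret, even under overload. One crossing compares the probe with a key (Sec.~\ref{sec:comparator}). A second crossing turns a match into a loss of service and hides the result from probes that try too many keys at once (Sec.~\ref{sec:twocuts}).

\subsection{Comparison with a Key}
\label{sec:comparator}
Fix integers $\gamma,k \ge 1$ and $m \ge 2k$, and let $M=\gamma m$ and $Z=Mm$. A \emph{key} is a set $K \subseteq \{1,\dots,m\}$ of size $k$. Take a crossing $(x,z)$ and links as in Eq.~\eqref{eq:links}. In each slot $s=1,\dots,m$ of the network $\cN_K$,
\begin{itemize}
\item $x$ sends $\gamma$ packets and $\ell_1$ has capacity $2\gamma$,
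\item $z$ sends $M$ packets and $\ell_2$ has capacity $M+\gamma$,
\item the cumulative capacity of $\ell_3$ is $Ms+\gamma 1_{s \in K}$.
\end{itemize}
The reference network $\cN_0$ is the same with $K$ empty.

To \emph{read out} $\ell_3$ at level $G \ge 0$ in a slot $r>m$ means the following. The link sleeps in slots $m+1,\dots,r-1$. In slot $r$, its cumulative capacity rises to $Z+G+\gamma$ in $\cN_K$ and to $Z+G$ in $\cN_0$.

Let $q(s)$ be the number of packets of $x$ that wait at $\ell_1$ at the end of slot $s$. It depends on the probe but not on the key. Define the \emph{match}
\begin{equation*}
\mu = \min\Bigl\{\gamma,\ \min_{s \in K} q(s)\Bigr\}
\end{equation*}
in $\cN_K$, and $\mu=0$ in $\cN_0$.

\begin{lem}[Comparator]
\label{lem:comparator}
The construction has the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item The order of the packets at $\ell_3$ does not depend on the key. Only the first $2\gamma m$ through packets can be ahead of any of the $Z$ packets that $z$ sends in slots $1,\dots,m$.
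\item If $Y$ denotes the cumulative arrivals to $\ell_3$, then $\ell_3$ has transmitted $\min\{Y(r),Z+G+\mu\}$ packets by the end of the read-out.
\item A probe with $A(m)<(2k+1)\gamma$ has $\mu>0$ for at most a fraction $(2k/m)^k$ of the keys.
\item For every key there are arrivals in slots $1,\dots,m$ with $A(m) \le 2k\gamma$ and $\mu=\gamma$.
\end{enumerate}
\end{lem}
\begin{proof}
i) Nothing upstream of $\ell_3$ depends on the key. At most $2\gamma m$ through packets leave $\ell_1$ by slot $m$, and all others enter $\ell_2$ behind these $Z$ packets.

ii) Let $D_1(s)$ be the total departures from $\ell_1$. In each slot $s \le m$, this link transmits between $\gamma$ and $2\gamma$ packets. Hence $\ell_2$ always uses its full capacity, and its backlog is $D_1(s)-\gamma s \le M$. The backlog thus consists of packets that $z$ sent in slot $s$, and no packet of $x$ waits at $\ell_2$. Of the $(M+\gamma)s$ packets that have left $\ell_2$, exactly $\gamma s-q(s)$ belong to $x$ and do not reach $\ell_3$. Therefore
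\begin{equation*}
Y(s)=Ms+q(s), \qquad 0 \le s \le m .
\end{equation*}
By Eq.~\eqref{eq:link}, the capacity that $\ell_3$ leaves unused up to slot $m$ is $\max_{0 \le s \le m}\{\gamma 1_{s\in K}-q(s)\}$. This equals $\gamma-\mu$ in $\cN_K$ and zero in $\cN_0$. Subtracting it from the cumulative capacity at slot $r$ gives the claim.

iii) Let $Q=\{1 \le s \le m: q(s)>0\}$. Link $\ell_1$ transmits $2\gamma$ packets in the slots of $Q$ and at least $\gamma$ in the others, so that
\begin{equation*}
\gamma m+\gamma|Q| \le D_1(m) \le \gamma m + A(m).
\end{equation*}
Hence $|Q| \le 2k$. A positive match requires $K \subseteq Q$, which holds for at most a fraction $\binom{2k}{k}/\binom{m}{k} \le (2k/m)^k$ of the keys.

iv) Send $2\gamma-\gamma 1_{s-1\in K}$ packets in each slot $s \in K$ and nothing in the other slots. We claim that the backlog of $\ell_1$ after slot $s$ consists of $\gamma 1_{s \in K}$ packets of $x$. Given the claim for $s-1$, the queue holds at most $2\gamma$ packets in slot $s$ if $s \notin K$. If $s \in K$, it holds $3\gamma$ packets, of which the last $\gamma$ belong to $x$.
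\end{proof}

\subsection{Topologies with Two or More Cuts}
\label{sec:twocuts}
\begin{thm}[Two Cuts]
\label{thm:lock}
Let $\chi \ge 2$, and let $\gamma,k \ge 1$, $m \ge 2k$, and $t \ge m+4$ be integers. There is a candidate of volume at most $(2m+2k+2)\gamma$ for which
\begin{equation*}
N \ge \frac13 \Bigl(\frac{m}{2k}\Bigr)^k
\end{equation*}
probes are needed to distinguish, with probability $2/3$, the networks for which it is valid from those in which some arrivals violate Eq.~\eqref{eq:valid} by at least $\gamma$ packets. For five links with routes $[1,2]$, $[2,4]$, and $[4,5]$, the volume is $(2k+1)\gamma$.
\end{thm}
\begin{proof}
Take crossings $(x,z)$ and $(y,w)$ that satisfy Eq.~\eqref{eq:separated}. We build the comparator on $(x,z)$ and let $\ell_4=\alpha_w$ and $\ell_5=\beta_y+1$. Flow $w$ traverses both links, whereas $y$ traverses $\ell_4$ but not $\ell_5$. For $i=4,5$, let $Z_i=Z$ if $z$ traverses $\ell_i$ and $Z_i=0$ otherwise. Define
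\begin{equation*}
L=\begin{cases} 0 & \text{if } \alpha_y \le \beta_z,\\ 2\gamma m+\gamma & \text{if } \alpha_y>\beta_z,\end{cases}
\end{equation*}
as well as $h=L+2k\gamma$ and $U=h+2\gamma m$. For a probe $A$, let
\begin{equation*}
a=\min\{A(m+2),A(m+1)+L\}, \quad p=A(m+2)-a.
\end{equation*}
We first configure the links before $\ell_4$ such that the following holds for a constant $H$.
\begin{itemize}
\item[($*$)] By slot $t-1$, link $\ell_4$ has received at most $H+\mu$ packets, and exactly $H+\mu$ if $p>0$. They consist of $a$ through packets, $Z_4$ packets that $z$ sent in slots $1,\dots,m$, and packets that $y$ sent in slot $t-1$. Exactly $p$ further through packets follow in slot $t$.
\end{itemize}

\emph{Case $\alpha_y \le \beta_z$.} We use the horizon $t=m+2$ and $\ell_3=\max\{\beta_x+1,\alpha_y\}$. This link precedes $\ell_4$ and is traversed by $z$ and $y$. In slot $m+1$, flow $y$ sends $U+\gamma$ packets, and $\ell_3$ is read out at level $U$. All earlier links are open in this slot. The new packets therefore reach $\ell_3$ behind the $Z$ packets of $z$ and the $a=A(m+1) \le U$ through packets. By Lem.~\ref{lem:comparator} ii), link $\ell_3$ transmits $Z+U+\mu$ packets by the end of this slot. Thus ($*$) holds with $H=Z_4+U$.

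\emph{Case $\alpha_y>\beta_z$.} Here $Z_4=Z_5=0$, and the through flow has to carry the match from one crossing to the other. We use the horizon $t=m+4$ and $\ell_3=\beta_z$. Link $\ell_1$ sleeps in slots $m+3$ and $m+4$. Link $\ell_2$ has capacity $L$ in slot $m+2$ and sleeps in slot $m+3$. Both links are open in slot $m+1$. Thus $a$ through packets leave $\ell_2$ by slot $m+2$, and the next $p$ leave in slot $t$.

Link $\ell_3$ is read out at level $2\gamma m$ in slot $m+2$. By Lem.~\ref{lem:comparator} i) and ii), it has then transmitted all packets of $z$ and $e=\min\{a,2\gamma m+\mu\}$ through packets, which proceed to $\ell_4$. The remaining $a-e$ follow in slot $m+3$. In this slot, $y$ sends $U$ packets and link $\alpha_y$ has capacity $U$. This link transmits exactly $U$ packets, including the $a-e$ through packets. So $\ell_4$ has received $e+U$ packets by slot $t-1$. If $p>0$, then $a \ge L$ and $e=2\gamma m+\mu$. Thus ($*$) holds with $H=2\gamma m+U$.

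\emph{The second crossing.} In both cases, $\ell_4$ and $\ell_5$ sleep in slots $1,\dots,t-2$. In slot $t-1$, flow $w$ sends $\gamma$ packets and $\ell_4$ has capacity $H+\gamma$. By ($*$), everything ahead of $w$ passes $\ell_4$ in this slot, followed by at least $\gamma-\mu$ packets of $w$, and by exactly $\gamma-\mu$ if $p>0$. Link $\ell_5$ has capacity $Z_5+h+\gamma$ in slot $t-1$ and capacity $\gamma$ in slot $t$. With Lem.~\ref{lem:comparator} i), this limits the departures of any probe to $\max\{2\gamma m,h+2\gamma\} \le U$, as our conventions require.

The order at $\ell_5$ does not depend on the key. First come $Z_5+a$ packets of $z$ and the through flow, all of which are present in slot $t-1$. Then come the $\gamma$ packets of $w$, and last the $p$ through packets.

\emph{The candidate.} Let
\begin{equation*}
\cS(\tau,t)=\begin{cases} h+\gamma & \tau \le m,\\ L+\gamma & \tau=m+1,\\ 0 & \tau \ge m+2,\end{cases}
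\end{equation*}
so that $A \otimes \cS(t)=\min\{h+\gamma,a+\gamma,a+p\}$. Its volume $h+\gamma$ is as claimed. In $\cN_0$, all packets of $w$ reach $\ell_5$ in slot $t-1$. By Eq.~\eqref{eq:link}, this link transmits
\begin{equation*}
Z_5+\gamma+\min\{h+\gamma,a+\gamma,a+p\}
\end{equation*}
packets by slot $t$. At most $Z_5+\gamma$ of them are cross-traffic. The candidate is therefore valid for $\cN_0$.

In $\cN_K$, send the arrivals of Lem.~\ref{lem:comparator} iv), nothing in slot $m+1$, and $L+\gamma$ packets in slot $m+2$. Then $\mu=p=\gamma$ and $a \le h$. All packets of $w$ reach $\ell_5$ in slot $t$ and use up its capacity. Hence $D_A(t)=a=A\otimes\cS(t)-\gamma$.

\emph{Exposure.} If $p=0$, all through packets at $\ell_5$ are ahead of $w$, and their departures do not depend on $\mu$. If $p>0$, link $\ell_5$ transmits $Z_5+\min\{h+\gamma,a+\gamma-\mu\}$ packets in slot $t-1$. The key affects the departures only through this number, which is independent of $\mu$ if $a \ge h+\gamma$. A probe that exposes $\cN_K$ must therefore have $\mu>0$, $p>0$, and $a<h+\gamma$. Since $p>0$ implies $a=A(m+1)+L$, such a probe has $A(m)<(2k+1)\gamma$. Lem.~\ref{lem:comparator} iii) and Lem.~\ref{lem:hidden} complete the proof.
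\end{proof}

The choice $\gamma=1$, $k=\lfloor (t-2)/10 \rfloor$, and $m=4k$, together with Eq.~\eqref{eq:exhaustive}, proves Thm.~\ref{thm:main} iii). The parameter $\gamma$ shows that the bound is not an effect of rounding to packets. On five links and for every fixed $k$, detecting a violation by a fraction $1/(2k+1)$ of the volume takes $\Omega(t^k)$ probes, however large $\gamma$ is.

\section{Estimation of Sleep Scheduling}
\label{sec:sleep}
The deterministic sleep scheduler of~\cite{becker:sleep} sleeps for $T$ slots and then transmits at rate $R$. It has the service process
\begin{equation*}
S^{tlr}(\tau,s)=R\,[s-\max\{\tau,T\}]_+ ,
\end{equation*}
where $[\cdot]_+$ is the non-negative part. This process is additive, and minimal probing recovers it exactly. We construct tandems that imitate it but can withhold almost all of the service (Sec.~\ref{sec:imitation}), and deduce how much of the service can be certified (Sec.~\ref{sec:certify}).

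\subsection{Imitation of a Sleeping Link}
\label{sec:imitation}
\begin{thm}[Imitation]
\label{thm:sleep}
Let $R,k \ge 1$ and $t>T$ be integers. Define $V=R(t-T)$, $j=\lceil \log_4 V\rceil$, and $m=T-4j-4$, and suppose that $2k \le m$ and $2k<V$. There is a topology with $4j+7$ links and routes of at most three links that has networks $\cN_0$ and $\cN_K$, one for each key, with the following properties.
\begin{enumerate}
\renewcommand{\theenumi}{\roman{enumi}}
\item In $\cN_0$, it holds that $D_A(s)=A \otimes S^{tlr}(s)$ for all $A$ and all $s \le t$.
\item Every probe exposes at most a fraction $(2k/m)^k$ of the $\cN_K$. It exposes none if $A(m+1)=0$ or $A(m+1)>2k$.
\item In each $\cN_K$, there are arrivals $A_K$ with $A_K(m+2)=V$ and $D_{A_K}(t) \le 2k$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $n=4j+7$. The routes are $x=[1,2]$, $z=[2,4]$, $w=[4,5]$, and $f_i=[i,i+1]$ for $i=5,\dots,n-2$. Link $n$ sleeps in slots $1,\dots,T$. After slot $T$, links $n-1$ and $n$ both have capacity $R$. We can therefore use $U=V$. Links $1$ to $3$ form the comparator with $\gamma=1$, and link $4$ sleeps in slots $1,\dots,m$. Link $1$ sleeps in slots $m+2,\dots,T$. Let $a=A(m+1)$.

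\emph{Read-out.} In slot $m+1$, flow $z$ sends $U+1$ further packets, and link $3$ is read out at level $U$. By Lem.~\ref{lem:comparator} ii), it has then transmitted $Z+U+\mu$ packets, and it retains $a+1-\mu$ packets of $z$. In the same slot, $w$ sends one packet and link $4$ has capacity $Z+U+1$. This packet is retained if and only if $\mu=1$. The $a$ through packets proceed to link $n$. No through packet moves in slots $m+2,\dots,T$.

\emph{Volume check.} In slot $m+2$, links $3$ and $5$ sleep, so that a retained packet of $w$ advances to link $5$ and waits there. In slot $m+3$, link $3$ is open, $w$ sends a second packet, and link $4$ has capacity $2k+1$. The second packet passes if and only if $a+1-\mu \le 2k$. Also in slot $m+3$, flow $f_5$ sends one packet and link $5$ has capacity $2$. The packet of $f_5$ is retained if and only if both packets of $w$ are queued ahead of it. Let
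\begin{equation*}
\nu_0 = 1_{\mu=1 \text{ and } a \le 2k}
\end{equation*}
indicate this event. Link $5$ sleeps in slot $m+4$.

We say that link $i$ receives the \emph{signal} $(g,\nu,s)$, where $0 \le \nu \le g$, if $f_{i-1}$ delivers $g-\nu$ packets to it in slot $s$, $\nu$ packets in slot $s+2$, and no others. Link $6$ receives the signal $(1,\nu_0,m+3)$.

\emph{Amplification.} Two links $i$ and $i+1$ double a signal $(g,\nu,s)$ as follows. In slots $s$ and $s+2$, flow $f_i$ sends $g$ packets and link $i$ has capacity $g$. The packets of $f_{i-1}$ go first, and the link is open in the other slots. Hence $f_i$ delivers
\begin{equation*}
\nu, \quad g-\nu, \quad g-\nu, \quad \nu
\end{equation*}
packets to link $i+1$ in slots $s,\dots,s+3$. Link $i+1$ sleeps in slots $s+1$ and $s+3$. In slot $s+2$, it has capacity $2g$, and $f_{i+1}$ sends $2g$ packets that find $2g-2\nu$ packets ahead of them. So $f_{i+1}$ delivers $2\nu$ packets in slot $s+2$ and $2g-2\nu$ packets in slot $s+4$. Link $i+2$ thus receives the signal $(2g,2g-2\nu,s+2)$.

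Two such stages turn $(g,\nu,s)$ into $(4g,4\nu,s+4)$. We place $2j$ stages on links $6,\dots,n-2$. The last slot in which one of these links is not open is $T$. Link $n-1$ receives the signal $(4^j,4^j\nu_0,T-1)$.

\emph{Departures.} After slot $T$, links $1,\dots,n-2$ are open. If $\nu_0=0$, all packets of $f_{n-2}$ have left link $n-1$ in slot $T-1$. By slot $s>T$, this link has then transmitted
\begin{equation*}
\min\Bigl\{a+R(s-T),\ \min_{T<\tau \le s}\{A(\tau)+R(s-\tau)\}\Bigr\}
\end{equation*}
through packets. Applying Eq.~\eqref{eq:link} to link $n$ replaces the first term by $R(s-T)$, which gives $D_A(s)=A \otimes S^{tlr}(s)$. For $s \le T$, both sides are zero.

This proves i), since $\mu=0$ in $\cN_0$. It also shows that a probe exposes $\cN_K$ only if $\nu_0=1$. Then ii) follows from Lem.~\ref{lem:comparator} iii) and from the fact that $q(s)=0$ for all $s \le m$ if $a=0$.

For iii), let $A_K$ consist of the arrivals of Lem.~\ref{lem:comparator} iv) and a burst in slot $m+2$ that brings the total to $V$. Then $\nu_0=1$. In slot $T+1$, link $n-1$ receives $4^j \ge V$ cross packets ahead of the burst, and they occupy the link until slot $t$. Only the first $a \le 2k$ through packets can depart.
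\end{proof}

Consider minimal probing in any of the networks $\cN_K$. By Thm.~\ref{thm:sleep} ii), the burst response is $R[s-T]_+$. The second probe sends nothing before slot $T+1$ and does not expose the network either. It ends with zero backlog, and the method returns $S^{tlr}$ as an exact estimate. The estimate promises $V$ departures for $A_K$, but with $k=1$ at most two packets depart. This choice of $k$ is admissible whenever $V \ge 3$ and $T \ge 2\log_2 V+10$.

\subsection{Certifiable Service}
\label{sec:certify}
An estimator may choose its own curve and can always remain on the safe side by promising little. We call an estimator \emph{safe} if, in every network of the topology of Thm.~\ref{thm:sleep}, its output $\widehat{\cS}$ is valid with probability at least $2/3$. The output may be any real-valued curve. Let $A^*$ be a burst of $V$ packets in slot $T+1$, all of which depart from $\cN_0$ by slot $t$. A safe estimator \emph{certifies $v$ packets} if, in $\cN_0$, it achieves $A^* \otimes \widehat{\cS}(t) \ge v$ with probability at least $1/2$.

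\begin{cor}[Certifiable Service]
\label{cor:certify}
Under the assumptions of Thm.~\ref{thm:sleep}, certifying more than $2k$ packets requires at least $\frac16 (m/(2k))^k$ probes. Any integer $1 \le v \le V$ can be certified with $\binom{t+v}{v}$ probes. In particular, for $R=1$, $t=2T$, sufficiently large $T$, and $3 \le v \le T/4$, the least number of probes that certifies $v$ packets is
\begin{equation*}
\exp\bigl(\Theta(v\log(T/v))\bigr).
\end{equation*}
\end{cor}
\begin{proof}
Since $A^* \le A_K$, every curve that is valid for $\cN_K$ satisfies
\begin{equation*}
A^* \otimes \widehat{\cS}(t) \le A_K \otimes \widehat{\cS}(t) \le 2k .
\end{equation*}
The event $A^* \otimes \widehat{\cS}(t)>2k$ thus has probability at most $1/3$ in each $\cN_K$ and at least $1/2$ in $\cN_0$. Lem.~\ref{lem:hidden} gives the lower bound.

For the upper bound, apply the exhaustive test to the candidate $\min\{S^{tlr}(\tau,t),v\}$. Return the candidate if it is valid, and the zero curve otherwise.

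For the last claim, let $k=\lfloor (v-1)/2 \rfloor \ge v/4$. For large $T$ we have $m \ge T/2$ and hence $m/(2k) \ge T/(2v) \ge (T/v)^{1/2}$. The number of probes lies between $\frac16 (T/v)^{v/8}$ and $(3eT/v)^v$.
\end{proof}
The network $\cN_0$ is exactly linear and additive on $[0,t]$. An estimator that may assume this recovers the full service from one burst. An estimator that knows only the topology needs exponentially many probes to certify a constant fraction of the same service.

\section{Conclusions}
\label{sec:conclusion}
We determined how far minimal probing extends beyond linear systems in slotted, lossless fcfs tandems. The estimate obtained from a probe and its backlog is a guarantee in all networks of a topology exactly if the topology is nested. For deterministic networks and curves of volume at most $t$, verification takes a polynomial number of probes if one cut is needed and an exponential number if more are needed. A zero backlog at the end of the probe is thus evidence of a correct estimate only together with knowledge about the structure of the path.

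The lower bounds are worst-case results. They use precisely timed capacities and cross-traffic that can be much larger than the promised volume, and they do not indicate how often such behavior occurs in operational networks. Since deterministic networks are special regenerative ones, the bounds also apply to methods for random service that cover them. We did not determine the exponent in the case of one cut, nor whether the polynomial upper bound has a counterpart for random networks.

\section*{Appendix}
\subsubsection{Proof of Lem.~\ref{lem:truncation}}
Fix one of the first $U$ through packets. At each link, consider the ordered list of all packets that are enqueued up to and including this packet, together with their arrival slots. At link $1$, the list does not depend on later through packets. Under fcfs, the list at a link determines when its members are transmitted. The list at the next link consists of the members that continue and of the cross packets that join in slots before the fixed packet arrives. It is therefore determined by the previous list. By induction, the departure slot of the fixed packet does not depend on later through packets.\qed

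\subsubsection{Proof of Lem.~\ref{lem:block}}
Merge two streams with cumulative arrivals $W$ and $X$, where $W$ goes first in each slot. For $0 \le \rho \le W(t)+X(t)$, the number of packets of $W$ among the first $\rho$ merged packets is
\begin{equation}
\min_{0 \le u \le t} \max\{W(u),\ \rho-X(u)\}.
\label{eq:share}
\end{equation}
Each term is an upper bound, since a prefix with more than $W(u)$ packets of $W$ contains at least $X(u)$ packets of $X$. The term for $u$ is attained if the $\rho$th packet belongs to $X$ and arrives in slot $u$, or belongs to $W$ and arrives in slot $u+1$. For $\rho=0$, take $u=0$.

We use induction on the number of links and routes. For the identity, take $I=\{s\}$. For a single link without routes, let $I$ consist of a minimizer of Eq.~\eqref{eq:link}.

Suppose that a route covers the entire block. Its flow $X$ is enqueued directly behind $W$ in each slot. Let $F^-$ be the block without this route. By Eq.~\eqref{eq:share},
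\begin{equation*}
F_W(s)=\min_{0 \le u \le t}\max\{W(u),\ F^-_{W+X}(s)-X(u)\}.
\end{equation*}
Let $I$ consist of a minimizer $u$ and the set for $F^-$, $W+X$, and $s$. If $W' \le W+c$ on $I$, both arguments of the maximum for this $u$ grow by at most $c$. Further, $|I| \le 2^{r-1}+1 \le 2^r$.

In the remaining case, the block has at least two links and no route covers it. Its maximal routes are disjoint, so that it is a series of two shorter blocks with $r_1$ and $r_2$ routes. Apply the claim to the second block at time $s$, and then to the first block at each of the resulting times. The union of the latter sets has at most $2^{r_1}2^{r_2}=2^r$ elements and has the required property.\qed

\subsubsection{Proof of Lem.~\ref{lem:bursts}}
Let a cut at position $i$ make both parts nested. Call a cross flow \emph{central} if its route contains link $i$ or link $i+1$, and \emph{local} otherwise. Let $X_1,\dots,X_r$ be the cumulative arrivals of the central flows in the order in which they join, i.e., by first link and then by decreasing length.

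Divide links $1,\dots,i$ immediately before the first link of each central flow. No local route spans such a division, since it would cross the left part of the central route. A local flow that joins at the same link as a central flow is shorter and is enqueued behind it. We obtain blocks $F^0,\dots,F^r$, some possibly without links, and streams
\begin{equation*}
W_0=F^0_A, \qquad W_j=F^j_{W_{j-1}+X_j}, \quad j=1,\dots,r.
\end{equation*}
The stream $W_r$ consists of the packets that leave link $i$, followed in each slot by those that join at link $i+1$.

Similarly, divide links $i+1,\dots,n$ immediately after the last link of each central flow. No local route spans such a division, since it would cross the right part of the central route. Hence $D_A$ is obtained from $W_r$ by a sequence of steps, each of which passes the stream through a block or deletes a central flow. Flows that end at link $i$ are deleted first.

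Fix $A$. A set $I$ of times \emph{pins} a quantity if the quantity does not increase when $A$ is replaced by any $A' \ge A$ that agrees with $A$ on $I$. A union of sets pins everything that one of the sets pins. We call a set \emph{bounded} if its size is bounded in terms of the topology alone.

\emph{Step 1.} By Lem.~\ref{lem:block} with $c=0$ and induction on $j$, each $W_j(s)$ is non-decreasing in $A$ and is pinned by a bounded set. A pinned value of $W_j$ thus remains unchanged.

\emph{Step 2.} For each $\rho \le W_r(t)$, a bounded set preserves the number of packets of each flow among the first $\rho$ packets of $W_r$. To see this, let $\rho_r=\rho$ and
\begin{equation*}
\rho_{j-1}=\min_{0 \le u \le t}\max\{W_{j-1}(u),\ \rho_j-X_j(u)\}.
\end{equation*}
Since blocks keep the order, Eq.~\eqref{eq:share} shows that the prefix contains $\rho_j-\rho_{j-1}$ packets of $X_j$ and $\rho_0$ through packets. For each $j$, pin $W_{j-1}$ at a minimizer $u$. Under $A'$ the prefix still exists, by Step 1. If $\rho_j$ is unchanged, then no term of the minimum decreases and the minimizing term is unchanged. By downward induction, all $\rho_j$ are unchanged.

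\emph{Step 3.} We show by induction along the right part that every value of every intermediate stream is pinned by a bounded set. For $W_r$ this is Step 1. For the output of a block, use Lem.~\ref{lem:block} and pin the input at the times that the lemma provides.

For the deletion of a flow, let $\sigma$ be the value of the stream at time $s$ before the deletion, and pin this value. The first $\sigma$ packets of this stream are what remains of some prefix of $W_r$ after the earlier deletions. Preserve the composition of that prefix by Step 2. Under $A'$, the first $\sigma$ packets of the stream then have the same composition, and at most $\sigma$ packets have passed by time $s$. The number of those that survive the deletion has therefore not increased.

It follows that a bounded set $I$ pins $D_A(t)$. Define $A'(0)=0$ and, for $\tau \ge 1$, let $A'(\tau)=A(u)$, where $u$ is the smallest element of $I \cup \{t\}$ with $u \ge \tau$. Then $A' \ge A$, the two agree on $I \cup \{t\}$, and $A'$ has arrivals in at most $|I|+1$ slots.\qed

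\subsubsection{Proof of Lem.~\ref{lem:linear}}
Let $m=\lfloor (t-1)/2 \rfloor$ and $M=U=2m$. We use the horizon $t=2m+1$, a crossing $(x,z)$, and the links of Eq.~\eqref{eq:links}. For $j=1,\dots,m$, we refer to slot $2j+1$ as \emph{round} $j$.

In $\cN_0$, flow $x$ sends $2M$ packets in slot $2j$ for $1 \le j \le m$, and $z$ sends one packet $z_j$ in slot $2j$ for $1 \le j \le m-1$. Link $\ell_1$ has constant capacity $M$. Links $\ell_2$ and $\ell_3$ sleep outside the rounds. Link $\ell_2$ has capacity $2M+1$ in each round. Link $\ell_3$ has capacity $2$ in rounds $1,\dots,m-1$ and capacity $1$ in round $m$, so that fewer than $U$ through packets depart. For $v=1,\dots,m-1$, the network $\cN_v$ moves capacity of $\ell_2$ from round $v$ to round $v+1$, such that its cumulative capacity at round $v$ is $M(2v-1)+2v-1$.

Let $a=A(1)$. Link $\ell_1$ transmits $a$ packets in slot $1$ and $M$ packets in every later slot. The through packets of slots $1,\dots,2j$ have positions at most $A(2j)+2M(j-1) \le M(2j-1)$ at this link, so that they leave by slot $2j$. Later through packets have positions beyond $a+2Mj$ and do not leave by round $j$.

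At $\ell_2$, the packet $z_j$ has position $a+M(2j-1)+j$. Exactly $A(2j)$ through packets are ahead of it. For every $j \le m$, the first $A(2j)$ through packets have positions at most $M(2j-1)+j-1$. By round $j<m$, the link has received $a+2Mj+j$ packets, so that it leaves no capacity unused before round $m$ in any of the networks. Consequently, exactly $A(2j)$ through packets reach $\ell_3$ by round $j$, and $z_j$ reaches $\ell_3$ in round $j$, with one exception: in $\cN_v$, the packet $z_v$ arrives one round later if $a \ge v$. The order is the same in all networks.

If $a>v$, then $z_v$ has position at least $2v+1$ at $\ell_3$ and could not have been transmitted by round $v$ in any case. Hence a probe exposes $\cN_v$ only if $a=v$, and $\phi=1/(m-1)$.

Consider the candidate $\cS(\tau,t)=[m-\lceil \tau/2 \rceil]_+$ of volume $m$. In $\cN_0$, Eq.~\eqref{eq:link} shows that $\ell_3$ transmits
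\begin{equation*}
\min_{0 \le j \le m}\{A(2j)+2m-j-1\}
\end{equation*}
packets, at most $m-1$ of which belong to $z$. So $D_A(t) \ge \min_j\{A(2j)+m-j\} \ge A \otimes \cS(t)$, and the candidate is valid.

In $\cN_v$, let $A(\tau)=\min\{m,\max\{v,\lceil \tau/2\rceil\}\}$ for $\tau \ge 1$, so that $A \otimes \cS(t)=m$. Link $\ell_3$ receives only $2v-1$ packets by round $v$ and has a total capacity of $2(m-v)-1$ afterwards. It transmits at most $2m-2$ packets. The last through packet is behind $z_{m-1}$, at position $2m-1$, and does not depart. The candidate is thus invalid for every $\cN_v$, and Lem.~\ref{lem:hidden} gives $N \ge (m-1)/3$. For the original horizon, this is at least $(t-4)/6$.\qed

\begin{thebibliography}{10}

\bibitem{becker:itc}
N.~Becker and M.~Fidler, ``A non-stationary service curve model for performance analysis of transient phases,'' in \emph{Proc. of ITC 27}, Sep. 2015.

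\bibitem{becker:sleep}
N.~Becker and M.~Fidler, ``A non-stationary service curve model for estimation of cellular sleep scheduling,'' arXiv:1608.04024, Aug. 2016.

\bibitem{liebeherr:availbw}
J.~Liebeherr, M.~Fidler, and S.~Valaee, ``A system theoretic approach to bandwidth estimation,'' \emph{IEEE/ACM Trans. Netw.}, vol.~18, no.~4, pp. 1040--1053, 2010.

\bibitem{lenzini:ludb}
L.~Lenzini, E.~Mingozzi, and G.~Stea, ``A methodology for computing end-to-end delay bounds in FIFO-multiplexing tandems,'' \emph{Performance Evaluation}, vol.~65, 2008.

\bibitem{bisti:numerical}
L.~Bisti, L.~Lenzini, E.~Mingozzi, and G.~Stea, ``Numerical analysis of worst-case end-to-end delay bounds in FIFO tandem networks,'' \emph{Real-Time Systems}, vol.~48, 2012.

\bibitem{scheffler:ludb}
A.~Scheffler, ``LUDB++: Enabling LUDB for the analysis of shaped feedforward FIFO networks using network calculus,'' arXiv:2605.08944, May 2026.

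\bibitem{bouillard:fifo}
A.~Bouillard and G.~Stea, ``Exact worst-case delay for FIFO-multiplexing tandems,'' in \emph{Proc. of ValueTools}, 2012.

\bibitem{chang:guarantees}
C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer-Verlag, 2000.

\bibitem{leboudec:netcalc}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}. Springer-Verlag, 2001.

\bibitem{baccelli:saturation}
F.~Baccelli and S.~Foss, ``On the saturation rule for the stability of queues,'' \emph{J. Appl. Probab.}, vol.~32, no.~2, 1995.

\bibitem{graham:anomalies}
R.~L. Graham, ``Bounds on multiprocessing timing anomalies,'' \emph{SIAM J. Appl. Math.}, vol.~17, no.~2, pp. 416--429, 1969.

\bibitem{baccelli:inverse}
F.~Baccelli, B.~Kauffmann, and D.~Veitch, ``Inverse problems in queueing theory and Internet probing,'' \emph{Queueing Systems}, vol.~63, pp. 59--107, 2009.

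\bibitem{moore:gedanken}
E.~F. Moore, ``Gedanken-experiments on sequential machines,'' in \emph{Automata Studies}. Princeton University Press, 1956, pp. 129--153.

\end{thebibliography}
\end{document}
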